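# Limits of approximation for indefinite cubic and quartic programming

Claude

*Autonomous unpublished manuscript*

Vavasis showed that a quadratic function with a fixed number $t$ of negative eigenvalues can be minimized over a polytope, to within a fraction $\varepsilon$ of its range, in time polynomial in the input size and $1/\varepsilon$. We ask how far the degree can be raised if the Hessian has at most $t$ negative eigenvalues at every point of $\mathbb R^n$. The theorem extends to cubics. Unless $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, it fails for quartics with $t=3$ and any fixed $\varepsilon<4/5$, and for degree eight with $t=1$ and any fixed $\varepsilon<2/5$.

If the eigenvalue bound is required only at feasible points, the theorem already fails for cubics, with $t=1$ and any fixed $\varepsilon<1$, unless $\mathrm{NP}=\mathrm{RP}$.

## 1. Polynomial programming with few negative eigenvalues

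We study the problem

$$\text{minimize } f(x)\quad\text{subject to } Wx\ge b, \tag{1}$$

where $f$ is a polynomial of fixed degree in $n$ variables, given by its coefficients. All data are rational, and the feasible region $P$ is compact. We say that $f$ has *index at most $t$* on a set if its Hessian has at most $t$ negative eigenvalues at each point of that set.

Index zero is convex programming. At index one, exact minimization is NP-hard even for quadratics (Pardalos and Vavasis, 1991), so one looks for approximate solutions.

**Definition 1.** Let $f_{\min}$ and $f_{\max}$ be the extreme values of $f$ on $P$. A point $x\in P$ is an *$\varepsilon$-approximate solution* if $f(x)\le(1-\varepsilon)f_{\min}+\varepsilon f_{\max}$.

For quadratics of fixed index, Vavasis (1992) finds such a point by solving a number of convex problems that is polynomial in $n$ and $1/\varepsilon$. Del Pia (2026) carried this result to the Turing model and to a fixed number of integer variables. With unbounded index, quadratic programming is hard to approximate (Bellare and Rogaway, 1995).

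The hypothesis on the index makes sense in every degree, and it remains useful for local optimization. Kontogiannis, Pagourtzis and Panageas (2026) use it to compute approximate second-order stationary points of smooth functions of index one under linear constraints. Recognizing index zero is NP-hard for quartics on $\mathbb R^n$ (Ahmadi et al., 2013) and for cubics on a box (Ahmadi and Hall, 2020). We therefore treat the index bound as a promise that the algorithm need not check. We know of no published result that rules out approximation for fixed index and fixed $\varepsilon$.

Our main theorem does so under the strongest form of the promise.

**Theorem 2.** *Unless* $\mathrm{NP}\subseteq\mathrm{DTIME}(N^{O(\log\log N)})$, *no polynomial-time algorithm finds an $\varepsilon$-approximate solution of* (1) *in either of the following cases:*

(i) *$f$ is a quartic form of index at most three on all of $\mathbb R^n$, and $\varepsilon<4/5$ is fixed;*

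(ii) *$f$ is a form of degree eight and index at most one on all of $\mathbb R^n$, and $\varepsilon<2/5$ is fixed.*

The degree in (i) is the smallest possible.

**Theorem 3.** *Fix $t$. If $f$ has degree at most three and index at most $t$ on $\mathbb R^n$, then an $\varepsilon$-approximate solution of* (1) *can be found in time polynomial in the input size and $1/\varepsilon$.*

When the promise covers only the feasible region, the threshold drops by one degree.

**Theorem 4.** *Consider cubic instances of* (1) *with index at most $t$ on $P$.*

(i) *For $t=1$ and any fixed $\varepsilon<1$, no polynomial-time algorithm finds an $\varepsilon$-approximate solution unless* $\mathrm{NP}=\mathrm{RP}$.

(ii) *For fixed $t\ge3$ and fixed $\varepsilon<1-9/(2t-1)^2$, none does so unless* $\mathrm P=\mathrm{NP}$.

The usual reductions add one nonconvex term for each Boolean variable, which makes the index grow with the instance. In Theorem 2 the constraints cannot help to control the index, since it must also be bounded at infeasible points. We construct forms that have a separate well for every truth assignment. Their nonconvex terms are coupled along an expander, so that only a few directions are concave at any one point.

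Several ingredients come from earlier work.

- The feasible region is a relaxation in the style of Sherali and Adams (1990). Proving the distance of a code inside a relaxation is an idea used by Jeronimo, Srivastava and Tulsiani (2023).
- The code in Section 3 is built from minors, as in Beelen, Ghorpade and Høholdt (2010). The code in Section 5 is the low-degree extension of Babai et al. (1991).
- We take directions from an algebraic curve so that the lines expand while many functions stay affine on all of them. We recall this idea from a preprint of Mao (2026), cited from memory; see also Golowich (2023).

We prove every property of these objects that we use.

Section 2 constructs the feasible region for both lower bounds. Section 3 proves Theorem 2. Sections 4 and 5 prove Theorems 3 and 4, and Section 6 lists open questions.

## 2. The feasible region

Fix integers $m,h\ge2$ and a rational $\eta\in(0,1/100]$.

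**Assumption.** The number $k$ is the least prime with $k\ge mh/\eta^{14}$. We put $\gamma=mh/k\le\eta^{14}$.

Let $F$ be the field with $k$ elements, and let $Z=F^m$. Let $D$ be a set of at most $k$ pairwise nonparallel vectors that span $Z$. A *line* is a set $z+Fd$ with $d\in D$.

We write $\mathbb E_z$, $\mathbb E_\ell$ and $\mathbb E_{z\in\ell}$ for uniform averages over all points, all lines, and the points of $\ell$. Thus $\mathbb E_\ell\mathbb E_{z\in\ell}=\mathbb E_z$. The *density* of a set of points or lines is its uniform probability. Single bars denote Euclidean or Frobenius norms. For a function $\psi$ on points or on lines, $\|\psi\|^2=\mathbb E|\psi|^2$.

A *label* of a line is a function from the line to $F$ that is a polynomial of degree less than $h$ in the line's parameter. Distinct labels agree at fewer than $h$ points. A *codeword* is a function $Z\to F$ whose restriction to every line is a label. A set $I\subseteq Z$ is *free* if every function $I\to\{0,1\}$ extends to a codeword.

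Let $\Phi$ be a 3SAT formula whose variables are points of a free set $I$. Unused points of $I$ are fixed to zero by unit clauses. A codeword is *satisfying* if its restriction to $I$ is a satisfying assignment.

A *cell* is a point or a line. Let $U$ be a union of at most four cells. A function $Y:U\to F$ is *admissible* if it is a label on every line contained in $U$, takes values in $\{0,1\}$ on $U\cap I$, and satisfies every clause whose variables lie in $U$. The polytope $P$ has a variable $\mu_U(Y)$ for each such $U$ and each admissible $Y$. Its constraints are:

- each $\mu_U$ is a probability distribution;
- if $U\subseteq U'$, then $\mu_U$ is the marginal of $\mu_{U'}$.

This system can be written down in time $k^{O(m+h)}$. Each satisfying codeword $g$ gives a point $\mu^g\in P$, at which $Y=g|_U$ with probability one. In particular, if $P$ is empty then $\Phi$ is unsatisfiable. Our reductions test for this first.

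At a point of $P$, an event involving at most four cells has a well-defined probability. The usual rules apply to any collection of events that involves at most four cells in total. Write $Y(y)$ for the restriction of $Y$ to a cell $y$, and put

$$q_z(\sigma)=\Pr[Y(z)=\sigma],\qquad p_\ell(\alpha)=\Pr[Y(\ell)=\alpha].$$

These are coordinates of $\mu$, or zero for inadmissible values.

**Lemma 5.** *Let $Y,Y'$ be drawn independently according to two points of $P$, possibly equal. For every cell $y$,*

$$\mathbb E_z\Pr[Y(y)\ne Y'(y),\ Y(z)=Y'(z)]\le\gamma .$$

*In particular, distinct satisfying codewords agree on a set of density at most $\gamma$.*

**Proof.** Every point lies on a line, so it suffices to treat a line $y$. Extend its direction $d_1$ to a basis $d_1,\dots,d_m\in D$. Choose $z_1$ uniformly on $y$. For $i>1$, choose $z_i$ uniformly on $\ell_i=z_{i-1}+Fd_i$. Then $z_m$ is uniform on $Z$.

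Let $E_i$ be the event that $Y(y)\neq Y'(y)$ and $Y(z_i)=Y'(z_i)$. The average probability of $E_1$ is at most $h/k$. If $E_i$ holds and $E_{i-1}$ fails, then $Y(\ell_i)$ and $Y'(\ell_i)$ are distinct labels that agree at $z_i$. This also has average probability at most $h/k$. Summing over $i$ gives the result. □

The next lemma says that large coordinates $q_z(\sigma)$ come from satisfying codewords, except at a few points $z$.

**Lemma 6.** *Let $\mu\in P$ and $\theta\in[\eta,1]$. Let $\Gamma$ be the set of satisfying codewords $g$ with $p_\ell(g|_\ell)\ge(1-\eta)\theta$ for every line $\ell$. Then $|\Gamma|\le1/((1-\eta)\theta)$. Moreover, there is a set $B\subseteq Z$ of density at most $\eta$ such that, if $z\notin B$ and $q_z(\sigma)\ge\theta$, then $\sigma=g(z)$ for some $g\in\Gamma$.*

**Proof.** Identify a pair $A=(z,\sigma)$ with the event $Y(z)=\sigma$. For a cell $y$, define

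$$e_y(A)=\min_a\Pr[A,\ Y(y)\ne a].$$

The probability that two independent copies both satisfy $A$ and differ on $y$ is

$$\sum_a\Pr[A,Y(y)=a]\,\Pr[A,Y(y)\ne a]\ \ge\ \Pr[A]\,e_y(A).$$

Lemma 5 therefore gives

$$\mathbb E_z\sum_\sigma q_z(\sigma)\,e_y(z,\sigma)\le\gamma\qquad\text{for every cell }y. \tag{2}$$

Let $B$ be the set of $z$ with $\mathbb E_w\sum_\sigma q_z(\sigma)e_w(z,\sigma)>\sqrt\gamma$, where $w$ ranges over $Z$. By (2), its density is at most $\sqrt\gamma\le\eta$.

Fix $A=(z,\sigma)$ with $z\notin B$ and $\Pr[A]\ge\theta$. Then $\mathbb E_we_w(A)\le\sqrt\gamma/\theta$. For each point $w$, choose $A_w=(w,\tau_w)$ with $\Pr[A\setminus A_w]=e_w(A)$. For any cell $y$,

$$e_y(A)\le e_w(A)+e_y(A_w),\qquad \theta\,e_y(A_w)\le\Pr[A_w]\,e_y(A_w)+e_w(A).$$

The second inequality uses $\theta\le\Pr[A_w]+e_w(A)$. Averaging over $w$ and applying (2), we obtain

$$e_y(A)\le\frac{\sqrt\gamma}{\theta}+\frac\gamma\theta+\frac{\sqrt\gamma}{\theta^2}\le3\eta^5\le\eta\theta\qquad\text{for every cell }y.$$

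Assign to each cell $y$ a value attaining the minimum in $e_y(A)$. With probability at least $(1-3\eta)\theta>0$, the event $A$ occurs and any three given cells take their assigned values. Hence the values assigned to points and lines are consistent, are Boolean on $I$, and satisfy every clause. They define a satisfying codeword $g$ with $g(z)=\sigma$. Also $p_\ell(g|_\ell)\ge\Pr[A]-e_\ell(A)\ge(1-\eta)\theta$, so $g\in\Gamma$.

Finally, suppose that $\Gamma$ has $s=\lfloor1/((1-\eta)\theta)\rfloor+1$ distinct members. Since $s\le3/\eta$, we have $s^2\gamma<1$. By Lemma 5, these codewords take distinct values at some point $z$. Then $\sum_\sigma q_z(\sigma)\ge s(1-\eta)\theta>1$, a contradiction. □

## 3. Proof of Theorem 2

We first choose the lines. Let $\Phi$ have $N\ge2$ variables, and put $r=\lceil\log_2N\rceil$, $m=3r$ and $h=2$. Labels are then affine functions. Identify $Z$ with the space of linear functionals on the polynomials in $F[T]$ of degree less than $m$. Let $D$ consist of the evaluations $d_s:\pi\mapsto\pi(s)$ for $s\in F$. They are pairwise nonparallel, and they span $Z$ because $k\ge m$.

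Let $L_1,\dots,L_{2r}$ be the Lagrange basis polynomials for the nodes $1,\dots,2r$. For each $r$-element set $S$ of nodes, define

$$z_S=\sum_{s\in S}d_s,\qquad g_S(z)=\det\big[z(T^iL_j)\big]_{0\le i<r,\ j\in S}.$$

Moving $z$ along a line adds multiples of one matrix of rank at most one. So $g_S$ is affine on lines and is a codeword. At $z_S$ the matrix is a nonsingular Vandermonde matrix, and at $z_{S'}$ with $S'\ne S$ it has a zero column. Codewords form a linear space, so the points $z_S$ form a free set of size $\binom{2r}r\ge N$. For fixed $\eta$, the polytope $P$ has size $k^{O(m)}=N^{O(\log\log N)}$.

These lines expand. For a function $\psi$ on $Z$, put $\bar\psi_\ell=\mathbb E_{z\in\ell}\psi(z)$. Consider the operator that averages $\bar\psi_\ell$ over the lines through a point. Its eigenfunctions are the additive characters of $Z$, which are indexed by polynomials $\pi$ of degree less than $m$. The eigenvalue is the fraction of $s\in F$ with $\pi(s)=0$, and this is at most $\gamma$ when $\pi\neq0$. Thus

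$$\|\bar\psi-\mathbb E\psi\|\le\sqrt\gamma\,\|\psi\|. \tag{3}$$

Applying this coordinatewise gives the same bound for vector-valued $\psi$. The triangle and Cauchy–Schwarz inequalities give two consequences:

$$\|1_{\mathcal L}\,\bar\psi\|\le(\sqrt\beta+\sqrt\gamma)\|\psi\|\quad\text{if the set of lines }\mathcal L\text{ has density at most }\beta, \tag{4}$$

$$\|\bar\psi\|\le(\sqrt\beta+\sqrt\gamma)\|\psi\|\quad\text{if the support of }\psi\text{ has density at most }\beta. \tag{5}$$

We also need a version with matrix weights. The normalization in its proof follows the local-to-global argument of Barak, Raghavendra and Steurer (2011).

**Lemma 7.** *Let $A$ map vector-valued functions on points to vector-valued functions on lines by $(Av)_\ell=\mathbb E_{z\in\ell}A_{\ell z}v_z$, where each matrix $A_{\ell z}$ has Frobenius norm at most one. Then $\|Av\|\le(\frac12+\sqrt\gamma)\|v\|$ on a subspace of codimension at most three.*

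**Proof.** Let $s$ be the fourth largest singular value of $A$. We may assume $s>0$. Let the columns of $S_z$ be the values at $z$ of the four leading right singular vectors. Define $S_\ell$ in the same way from the left singular vectors.

For either family, $\mathbb E\,S^{\mathrm T}S$ is the $4\times4$ identity, so $\mathbb E|S|^2=4$. Put $G=S^{\mathrm T}S/|S|$, with $G=0$ if $S=0$. Then $|G|\le|S|$. For any $4\times4$ matrix $C$,

$$\mathbb E\langle G,C\rangle\le\mathbb E|SC|\le(\mathbb E|SC|^2)^{1/2}=|C|,$$

and hence $|\mathbb EG|\le1$. Now average over incident pairs $(\ell,z)$:

$$4s\le\mathbb E\langle A_{\ell z},S_\ell S_z^{\mathrm T}\rangle\le\mathbb E|S_\ell S_z^{\mathrm T}|=\mathbb E\big(|S_\ell||S_z|\langle G_\ell,G_z\rangle\big)^{1/2}.$$

We have $\mathbb E|S_\ell||S_z|\le4$, and (3) gives $\mathbb E\langle G_\ell,G_z\rangle\le1+4\sqrt\gamma$. By Cauchy–Schwarz, $16s^2\le4(1+4\sqrt\gamma)$. Therefore $s\le\frac12+\sqrt\gamma$. □

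We now define the objective functions. Let $\mathcal X$ be the space of families $x=(x_z)_{z\in Z}$ with $x_z\in\mathbb R^F$ and $\sum_\sigma x_z(\sigma)=0$. For a line $\ell$ and a label $\alpha$, put

$$\hat x_\ell(\alpha)=\mathbb E_{z\in\ell}\,x_z(\alpha(z)),\qquad X_\ell=\mathbb E_{z\in\ell}|x_z|^2 .$$

As $\alpha$ ranges over the $k^2$ labels, its values at two distinct points range over $F^2$. The cross terms in $\sum_\alpha\hat x_\ell(\alpha)^2$ therefore vanish, and

$$|\hat x_\ell|^2=X_\ell. \tag{6}$$

Let $c_2=\frac34$, $c_4=\frac78$ and $\kappa=21\eta$. For $j=2,4$, define a form of degree $2j$ by

$$f_j(x)=(c_j+\kappa)\,\mathbb E_\ell X_\ell^j+\kappa\,\mathbb E_z|x_z|^{2j}+\kappa\|x\|^{2j}-\mathbb E_\ell\sum_\alpha\hat x_\ell(\alpha)^{2j}.$$

To bound its index we may assume $\|x\|=1$, by homogeneity. For a direction $v\in\mathcal X$, put $a(z)=|x_z|$, $b(z)=|v_z|$, $V_\ell=\mathbb E_{z\in\ell}|v_z|^2$, and

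$$R_j=\mathbb E_\ell X_\ell^{j-1}V_\ell+\mathbb E_z\,a^{2j-2}b^2+\|v\|^2 .$$

If $Q$ is a positive semidefinite quadratic form, the second derivative of $Q^j$ at $x$ in direction $v$ is at least $2jQ(x)^{j-1}Q(v)$. The second derivative of $f_j$ thus satisfies

$$\frac{f_j''[v]}{2j}\ge c_j\,\mathbb E_\ell X_\ell^{j-1}V_\ell+\kappa R_j-(2j-1)\,\mathbb E_\ell\sum_\alpha\hat x_\ell(\alpha)^{2j-2}\hat v_\ell(\alpha)^2. \tag{7}$$

**Lemma 8.** *The quartic form $f_2$ has index at most three on $\mathcal X$.*

**Proof.** By (7), it suffices to show that, on a subspace of codimension at most three,

$$\mathbb E_\ell\sum_\alpha\hat x_\ell(\alpha)^2\hat v_\ell(\alpha)^2\le\tfrac14\mathbb E_\ell X_\ell V_\ell+4\eta R_2. \tag{8}$$

We begin with a single line. Let $H$ be the set of labels with $|\hat x_\ell(\alpha)|>\eta\sqrt{X_\ell}$. By (6), $|H|\le\eta^{-2}$. Let $\ell'$ be the set of points of $\ell$ at which these labels take distinct values. It omits at most $\eta^{-4}$ points. Define

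$$\xi_\ell(\alpha)=\frac1k\sum_{z\in\ell'}x_z(\alpha(z))\quad(\alpha\in H),\qquad\xi_\ell(\alpha)=0\quad(\alpha\notin H).$$

For $z\in\ell'$, the vector $(x_z(\alpha(z)))_{\alpha\in H}$ has norm at most $a(z)$. Hence $|\xi_\ell|\le\bar a_\ell$.

Every entry of $\hat x_\ell-\xi_\ell$ is at most $\eta\sqrt{X_\ell}$ in absolute value. Outside $H$ this holds by definition. On $H$, Cauchy–Schwarz gives the smaller bound $(\eta^{-4}X_\ell/k)^{1/2}$.

Put $u_\ell(\alpha)=\xi_\ell(\alpha)\hat v_\ell(\alpha)$. Since $|\hat v_\ell(\alpha)|\le\bar b_\ell$, we have $|u_\ell|\le\bar a_\ell\bar b_\ell\le\sqrt{X_\ell V_\ell}$. Using (6) for $v$, we get

$$\sum_\alpha\hat x_\ell(\alpha)^2\hat v_\ell(\alpha)^2\le\big(|u_\ell|+\eta\sqrt{X_\ell V_\ell}\big)^2\le|u_\ell|^2+3\eta X_\ell V_\ell. \tag{9}$$

Let $\rho=\mathbb Ea\le1$. Call a line *regular* if $|\bar a_\ell-\rho|\le\eta$. By (3), the irregular lines have density at most $\eta^{12}$. We bound $u$ separately on the two kinds of lines.

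*Irregular lines.* The function $2\bar a_\ell-a$ has mean square $X_\ell$ on $\ell$. Applying Cauchy–Schwarz to this function and $b$ gives the inequality of Buzano (1974),

$$2\bar a_\ell\bar b_\ell\le\sqrt{X_\ell V_\ell}+\overline{(ab)}_\ell .$$

It follows that $|u_\ell|^2\le(\frac14+\eta)X_\ell V_\ell+\eta^{-1}\overline{(ab)}_\ell^{\,2}$. By (4), for every $v$,

$$\mathbb E_\ell1_{\rm irr}|u_\ell|^2\le(\tfrac14+\eta)\,\mathbb E_\ell1_{\rm irr}X_\ell V_\ell+\eta\,\mathbb E_za^2b^2. \tag{10}$$

*Regular lines.* Let $(Av)_\ell$ equal $u_\ell$ on regular lines and zero on the others. On a regular line, $(Av)_\ell=\mathbb E_{z\in\ell}A_{\ell z}v_z$, where $A_{\ell z}$ has the entry $\xi_\ell(\alpha)$ in position $(\alpha,\alpha(z))$ and zeros elsewhere. Thus $|A_{\ell z}|=|\xi_\ell|\le\rho+\eta$.

Call a point *bad* if more than a fraction $\eta$ of the lines through it are irregular. Bad points have density at most $\eta^{11}$. Write $v=v'+v''$, where $v''$ is the restriction of $v$ to the bad points.

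Lemma 7, applied to $A/(\rho+\eta)$, bounds $Av'$ once we impose at most three linear conditions on $v$. Inequality (5), applied to $z\mapsto|v''_z|$, bounds $Av''$. Together they give

$$\|Av\|\le(\rho+\eta)\big(\tfrac12\|v'\|+3\eta^5\|v\|\big)\le\tfrac12\rho\|v'\|+\eta\|v\|.$$

On a regular line, $X_\ell\ge\bar a_\ell^2\ge\rho^2-2\eta$. By the definition of bad points,

$$\mathbb E_\ell1_{\rm reg}X_\ell V_\ell\ge(1-\eta)\rho^2\|v'\|^2-2\eta\|v\|^2\ge\rho^2\|v'\|^2-3\eta\|v\|^2 .$$

Consequently

$$\mathbb E_\ell1_{\rm reg}|u_\ell|^2\le\tfrac14\rho^2\|v'\|^2+2\eta\|v\|^2\le\tfrac14\mathbb E_\ell1_{\rm reg}X_\ell V_\ell+3\eta\|v\|^2. \tag{11}$$

Combining (9), (10) and (11) proves (8). □

**Lemma 9.** *The form $f_4$, of degree eight, has index at most one on $\mathcal X$.*

**Proof.** We first claim that orthogonal unit vectors $\xi,\omega$ satisfy $\sum_i\xi_i^6\omega_i^2\le\frac18$. This is clear if every $\xi_i^2\le\frac12$. Otherwise, say $s=\xi_1^2>\frac12$. Then $\xi_i^2\le1-s$ for $i>1$, and orthogonality gives $\omega_1^2\le1-s$. The sum is at most

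$$s^3(1-s)+(1-s)^3s=s(1-s)\big(1-2s(1-s)\big)\le\tfrac18 .$$

Let $\psi(z)=\langle x_z,v_z\rangle$. Polarizing (6) gives $\langle\hat x_\ell,\hat v_\ell\rangle=\bar\psi_\ell$. Split $\hat v_\ell$ into components orthogonal and parallel to $\hat x_\ell$. The claim yields

$$\Big(\sum_\alpha\hat x_\ell(\alpha)^6\hat v_\ell(\alpha)^2\Big)^{1/2}\le\big(\tfrac18X_\ell^3V_\ell\big)^{1/2}+X_\ell|\bar\psi_\ell|. \tag{12}$$

Impose the single condition $\mathbb E\psi=0$. Let $\mathcal L$ be the set of lines with $X_\ell>\eta^{-6}$. Since $\mathbb E_\ell X_\ell=1$, it has density at most $\eta^6$.

Outside $\mathcal L$, (3) bounds the norm of $X\bar\psi$ by $\eta^{-6}\sqrt\gamma\,\|ab\|$. This is at most $\eta\sqrt{R_4}$, because $a^2\le1+a^6$.

On $\mathcal L$ we use $X_\ell a\le\eta X_\ell^{3/2}+\eta^{-2}a^3$, which follows by comparing $a$ with $\eta\sqrt{X_\ell}$. It gives

$$X_\ell|\bar\psi_\ell|\le\eta\,(X_\ell^3V_\ell)^{1/2}+\eta^{-2}\,\overline{(a^3b)}_\ell .$$

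By (4), the norm of $X\bar\psi$ on $\mathcal L$ is at most $3\eta\sqrt{R_4}$.

Thus $\|X\bar\psi\|\le4\eta\sqrt{R_4}$, and (12) implies

$$\mathbb E_\ell\sum_\alpha\hat x_\ell(\alpha)^6\hat v_\ell(\alpha)^2\le\tfrac18\mathbb E_\ell X_\ell^3V_\ell+(\sqrt8\,\eta+16\eta^2)R_4\le\tfrac18\mathbb E_\ell X_\ell^3V_\ell+3\eta R_4 .$$

By (7), $f_4''[v]\ge0$. □

We can now complete the reduction. Substitute

$$x_z(\sigma)=q_z(\sigma)-\frac1k\sum_\tau q_z(\tau)$$

into $f_j$. A linear substitution cannot increase the index. We obtain a form in the variables $\mu$ whose index on the whole space is at most three for $j=2$, and at most one for $j=4$. It can be written down in time $k^{O(m)}$.

It remains to estimate its values on $P$. There $|x_z|^2\le|q_z|^2\le1$. Labels of different slopes agree at exactly one point, and distinct labels of equal slope agree nowhere. Therefore

$$\hat x_\ell(\alpha)=p_\ell(\alpha)-\frac1k\Pr[Y(\ell)\text{ has the same slope as }\alpha]. \tag{13}$$

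The positive entries of $\hat x_\ell$ sum to at most one, and the squares of its negative entries sum to at most $1/k$. Let $s$ be the sum of the squares of the positive entries. Then $X_\ell^j\le s^j+j/k$, and Hölder's inequality gives $\sum_\alpha\hat x_\ell(\alpha)^{2j}\ge s^{2j-1}$. On $[0,1]$, the function $c_js^j-s^{2j-1}$ is at most $M_j$, where $M_2=\frac1{16}$ and $M_4=\frac3{16}$. Hence

$$f_{\max}\le M_j+64\eta .$$

Suppose $\Phi$ is satisfiable, with satisfying codeword $g$. At $\mu^g$ we have $\hat x_\ell(g|_\ell)=1-1/k$ on every line, so the objective value is at most $c_j-1+64\eta$. Every $\varepsilon$-approximate solution then has value at most

$$(1-\varepsilon)(c_j-1)+\varepsilon M_j+64\eta. \tag{14}$$

Suppose $\Phi$ is unsatisfiable. Apply Lemma 6 with $\theta=\eta$. The set $\Gamma$ is empty, so $|q_z|^2\le\eta$ outside $B$. At every feasible point,

$$f_j\ge-\mathbb E_\ell X_\ell^j\ge-\mathbb E_z|q_z|^2\ge-2\eta .$$

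The first two terms of (14) have a negative sum if $j=2$ and $\varepsilon<4/5$, or if $j=4$ and $\varepsilon<2/5$. Choose the constant $\eta$ so that (14) is less than $-2\eta$. The value of an $\varepsilon$-approximate solution then decides whether $\Phi$ is satisfiable. A polynomial-time approximation algorithm would solve 3SAT in time $N^{O(\log\log N)}$, and Theorem 2 follows. □

**Remark.** The construction also limits covering methods, with no complexity assumption. Vavasis's algorithm covers $P$ by convex pieces on which the objective is close to a convex function. Take $\eta=10^{-4}$ and a formula with $N$ variables and no clauses. Then $f_2$ takes values in $[-0.25,0.07]$ on $P$, and it is below $-0.24$ at $2^N$ points $\mu^g$.

Two such codewords have different labels on all but a fraction $\gamma$ of the lines. By (13), the value at the midpoint of the corresponding points is at least $\frac1{16}-O(\gamma)>0$. A convex set on which $f_2$ is within $0.1$ of a convex function therefore contains at most one $\mu^g$. Any such cover needs at least $2^N\ge2^{n^{\Omega(1/\log\log n)}}$ pieces.

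## 4. Cubic programming: An approximation algorithm

We prove Theorem 3 by showing that $f$ becomes a convex quadratic once at most $3t$ linear forms are fixed. The main step is a standard argument about spaces of matrices of bounded rank (Flanders, 1962).

Write $\nabla^2f(x)=H_0+H(x)$, with $H$ linear in $x$. The matrices $\pm H(x)$ are limits of $\nabla^2f(\pm sx)/s$ as $s\to\infty$. Each has at most $t$ negative eigenvalues, so $\operatorname{rank}H(x)\le2t$.

Let $r$ be the largest rank of any $H(x)$. A nonzero polynomial of degree $r$ cannot vanish at all nonnegative integer points with coordinate sum at most $r$. Apply this to a nonzero minor of order $r$. By trying the $n^{O(t)}$ such points with sum at most $2t$, we find $x_0$ with $\operatorname{rank}H(x_0)=r$.

Let $K=\ker H(x_0)$, and take $u\in K\setminus\{0\}$ and $x\in\mathbb R^n$. On the $(r+1)$-dimensional space $K^\perp\oplus\mathbb Ru$, the form $H(x_0+sx)$ has determinant $Cs\,u^{\mathrm T}H(x)u+O(s^2)$, where $C\neq0$. This determinant vanishes for all $s$, so $u^{\mathrm T}H(x)u=0$.

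The Hessian restricted to $K$ is thus always $H_0|_K$, which has at most $t$ negative eigenvalues. Symmetric Gaussian elimination gives a rational subspace $K'\subseteq K$, of codimension at most $t$ in $K$, on which $H_0$ is positive semidefinite. Let $\Pi$ be a rational matrix with kernel $K'$. For each $y$, minimizing $f$ over $\{x\in P:\Pi x=y\}$ is a convex quadratic program. It can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979).

The polytope $Q=\Pi P$ has dimension $d\le3t$. If $d=0$, one convex program suffices. Otherwise we find affine coordinates in which $Q$ contains the standard simplex and lies in $[-2,2]^d$, following Lenstra (1983). Start with a $d$-simplex whose vertices are images of vertices of $P$, and use it to define coordinates. While some coordinate exceeds 2 in absolute value on $Q$, find by linear programming a vertex of $P$ whose image witnesses this, and exchange that image for the corresponding vertex of the simplex. Each exchange more than doubles the volume, so there are polynomially many.

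Put $\rho=\varepsilon/9$. Solve the convex program for each $y\in Q$ on a grid of mesh $\rho/d$, and return the best solution. There are at most $(36d/\varepsilon+1)^d$ programs.

Let $x^*$ be optimal. The set $(1-\rho)\Pi x^*+\rho Q$ contains a cube of side $\rho/d$, and hence a grid point. One of the programs therefore has a feasible point $(1-\rho)x^*+\rho x'$ with $x'\in P$. By Markov's inequality for polynomials, a cubic that maps $[0,1]$ into an interval of length $\Delta$ has derivative at most $9\Delta$ in absolute value there. On the segment from $x^*$ to $x'$, this gives

$$f\big((1-\rho)x^*+\rho x'\big)-f_{\min}\le9\rho\,(f_{\max}-f_{\min}).$$

Since $9\rho=\varepsilon$, Theorem 3 follows. □

## 5. Cubic programming: Index bounded on the feasible region

For Theorem 4 we apply Section 2 with different lines. Let $m=h$ be the least integer $h\ge2$ with $h^h\ge N$, and let $D$ be the standard basis. By interpolation in one coordinate at a time, every function on $I=\{0,\dots,h-1\}^h$ extends to exactly one codeword. Thus $I$ is free, and satisfying codewords correspond bijectively to satisfying assignments. For fixed $\eta$ we have $k=O(h^2)$, so $P$ has size $k^{O(h)}=N^{O(1)}$.

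We work in the affine space defined by the equations of $P$. Parametrizing that space puts the problem in the form (1). A direction $v$ in it has components $v_z(\sigma)$ and $v_\ell(\alpha)$, corresponding to $q_z(\sigma)$ and $p_\ell(\alpha)$. For $z\in\ell$ they satisfy $v_z(\sigma)=\sum_{\alpha(z)=\sigma}v_\ell(\alpha)$. We write $\|v\|^2=\mathbb E_z|v_z|^2$.

Define the cubic

$$C(\mu)=\mathbb E_\ell\mathbb E_{z\in\ell}\sum p_\ell(\alpha)p_\ell(\beta)p_\ell(\beta')+\frac{3h}k\,\mathbb E_\ell|p_\ell|^2,$$

where the sum runs over ordered triples of distinct labels that agree at $z$. On $P$ we have $0\le C\le4h/k$. Although $C$ is small, it has substantial curvature. One sixth of the second derivative of the inner sum equals

$$\sum_\alpha p_\ell(\alpha)\Big[\big(v_z(\alpha(z))-v_\ell(\alpha)\big)^2-\sum_{\beta\ne\alpha,\ \beta(z)=\alpha(z)}v_\ell(\beta)^2\Big].$$

The subtracted part averages to at most $(h/k)|v_\ell|^2$ over $z\in\ell$, and the last term of $C$ compensates for it. Hence, on $P$,

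$$\tfrac16C''[v]\ge\mathcal E(v):=\mathbb E_\ell\mathbb E_{z\in\ell}\sum_\alpha p_\ell(\alpha)\big(v_z(\alpha(z))-v_\ell(\alpha)\big)^2. \tag{15}$$

Given a rational $\theta\in[\eta,1]$, put $c=\theta+2\eta$ and

$$f(\mu)=\mathbb E_z\sum_\sigma\big(3c\,q_z(\sigma)^2-q_z(\sigma)^3\big)+\frac{6h}{\theta^2}\,C(\mu).$$

**Lemma 10.** *At $\mu\in P$, the Hessian of $f$ has at most $|\Gamma|$ negative eigenvalues, where $\Gamma$ is the set in Lemma* 6.

**Proof.** Put $\varphi(z)=\big(\sum_\sigma q_z(\sigma)v_z(\sigma)^2\big)^{1/2}$. By (15),

$$\tfrac16f''[v]\ge c\|v\|^2-\|\varphi\|^2+6h\theta^{-2}\mathcal E(v). \tag{16}$$

The inequality of Efron and Stein (1981) bounds the variance of a function on a product space by the sum of its expected variances in the single coordinates. For any function $\psi$ on $Z$ and any numbers $w_\ell$, it implies

$$\operatorname{Var}\psi\le h\,\mathbb E_\ell\mathbb E_{z\in\ell}(\psi(z)-w_\ell)^2. \tag{17}$$

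For $z\in\ell$ we have $\varphi(z)^2=\sum_\alpha p_\ell(\alpha)v_z(\alpha(z))^2$. Take $w_\ell=\big(\sum_\alpha p_\ell(\alpha)v_\ell(\alpha)^2\big)^{1/2}$. The triangle inequality and (17) give $\operatorname{Var}\varphi\le h\mathcal E(v)$. For the set $B$ of Lemma 6, it follows that

$$\mathbb E_z1_B\varphi^2\le2\eta(\mathbb E\varphi)^2+2\operatorname{Var}\varphi\le2\eta\|v\|^2+2h\mathcal E(v).$$

For each $g\in\Gamma$, put $\psi_g(z)=v_z(g(z))$ and impose the linear condition $\mathbb E\psi_g=0$. Apply (17) with $w_\ell=v_\ell(g|_\ell)$. Since $p_\ell(g|_\ell)\ge\theta/2$, we obtain $\|\psi_g\|^2\le2h\mathcal E(v)/\theta$.

Outside $B$, Lemma 6 gives $\varphi(z)^2\le\theta|v_z|^2+\sum_{g\in\Gamma}\psi_g(z)^2$. Since $|\Gamma|\le2/\theta$, we conclude that

$$\|\varphi\|^2\le(\theta+2\eta)\|v\|^2+(2h+4h\theta^{-2})\,\mathcal E(v).$$

By (16), $f''[v]\ge0$ on a subspace of codimension at most $|\Gamma|$. □

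**Proof of Theorem 4.** On $P$, the last term of $f$ lies between $0$ and $24\gamma/\theta^2\le\eta$. Since $3cq-q^2\le9c^2/4$, we have $f_{\max}\le9c^2/4+\eta$.

If $\Phi$ is satisfiable, then $f_{\min}\le3c-1+\eta$. If it is unsatisfiable, then $q_z(\sigma)<\theta$ for all $z\notin B$ and all $\sigma$, so $f\ge-\eta$ throughout $P$. Suppose that

$$(1-\varepsilon)\big(1-\tfrac32c\big)^2>\tfrac94c^2+2\eta. \tag{18}$$

Then an $\varepsilon$-approximate solution has value below $-\eta$ exactly when $\Phi$ is satisfiable.

For (ii), take $\theta=1/((1-2\eta)(t+1))$. Lemma 6 gives $|\Gamma|<t+1$, so the index on $P$ is at most $t$. As $\eta\to0$, condition (18) becomes $1-\varepsilon>9/(2t-1)^2$. It therefore holds for a small constant $\eta$.

For (i), we may assume $\varepsilon$ is rational. Take $\theta=\eta=(1-\varepsilon)/100$, so that (18) holds. By Lemma 10, the index on $P$ is at most the number of satisfying assignments. Valiant and Vazirani (1986) give a randomized polynomial-time transformation of 3SAT formulas that preserves unsatisfiability. It turns a satisfiable formula with $N$ variables into a uniquely satisfiable one with probability $\Omega(1/N)$.

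Apply this transformation, construct the instance, and run the supposed algorithm within its time bound. Accept only if it returns a feasible point with value below $-\eta$. An unsatisfiable formula is never accepted, and a satisfiable one is accepted with probability $\Omega(1/N)$. Repetition puts 3SAT in RP. □

## 6. Open questions

The reduction for Theorem 2 is slightly superpolynomial, because the size of the field grows like $\log N$. We do not know whether the theorem follows from $\mathrm P\ne\mathrm{NP}$ alone.

Quartics of index one or two on $\mathbb R^n$ remain unclassified. Under the assumption of Theorem 2, the least degree at which index one on $\mathbb R^n$ is hard to approximate lies between four and eight.

Finally, our lower bounds use general polytopes. It would be interesting to know whether they persist for a box with one knapsack constraint, the other feasible region studied by Vavasis (1992).

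## References

A.A. Ahmadi and G. Hall, "On the complexity of detecting convexity over a box," *Mathematical Programming* 182 (2020) 429–443.

A.A. Ahmadi, A. Olshevsky, P.A. Parrilo and J.N. Tsitsiklis, "NP-hardness of deciding convexity of quartic polynomials and related problems," *Mathematical Programming* 137 (2013) 453–476.

L. Babai, L. Fortnow, L.A. Levin and M. Szegedy, "Checking computations in polylogarithmic time," in: *Proceedings of the 23rd ACM Symposium on Theory of Computing* (1991).

B. Barak, P. Raghavendra and D. Steurer, "Rounding semidefinite programming hierarchies via global correlation," in: *Proceedings of the 52nd Symposium on Foundations of Computer Science* (2011).

P. Beelen, S.R. Ghorpade and T. Høholdt, "Affine Grassmann codes," *IEEE Transactions on Information Theory* 56 (2010) 3166–3176.

M. Bellare and P. Rogaway, "The complexity of approximating a nonlinear program," *Mathematical Programming* 69 (1995) 429–441.

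M.L. Buzano, "Generalizzazione della diseguaglianza di Cauchy–Schwarz," *Rendiconti del Seminario Matematico, Università e Politecnico di Torino* 31 (1974) 405–409.

A. Del Pia, "Rational Jacobi rotations and the complexity of approximating mixed integer quadratic programming," arXiv:2607.29386 (2026).

B. Efron and C. Stein, "The jackknife estimate of variance," *Annals of Statistics* 9 (1981) 586–596.

H. Flanders, "On spaces of linear transformations with bounded rank," *Journal of the London Mathematical Society* 37 (1962) 10–16.

L. Golowich, "From Grassmannian to simplicial high-dimensional expanders," in: *Proceedings of the 64th Symposium on Foundations of Computer Science* (2023).

F.G. Jeronimo, S. Srivastava and M. Tulsiani, "List decoding of Tanner and expander amplified codes from distance certificates," in: *Proceedings of the 64th Symposium on Foundations of Computer Science* (2023).

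A. Kontogiannis, A. Pagourtzis and I. Panageas, "The computational landscape of constrained cubic regularization and quadratic programming," arXiv:2612.28880 (2026).

M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, "Polynomial solvability of convex quadratic programming," *Soviet Mathematics Doklady* 20 (1979) 1108–1111.

H.W. Lenstra, Jr., "Integer programming with a fixed number of variables," *Mathematics of Operations Research* 8 (1983) 538–548.

S. Mao, "Abelian Cayley high-dimensional expanders with polylogarithmic degree," preprint (2026). Cited from memory.

P.M. Pardalos and S.A. Vavasis, "Quadratic programming with one negative eigenvalue is NP-hard," *Journal of Global Optimization* 1 (1991) 15–22.

H.D. Sherali and W.P. Adams, "A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems," *SIAM Journal on Discrete Mathematics* 3 (1990) 411–430.

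L.G. Valiant and V.V. Vazirani, "NP is as easy as detecting unique solutions," *Theoretical Computer Science* 47 (1986) 85–93.

S.A. Vavasis, "Approximation algorithms for indefinite quadratic programming," *Mathematical Programming* 57 (1992) 279–311.
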